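\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcond}[1]{\mathcal{P}(Y\mid X=#1)}
\newcommand{\target}{\mathcal{G}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\lossHat}{\widehat{\mathcal{L}}}
\newcommand{\epss}{\varepsilon_s}
\newcommand{\epsg}{\varepsilon_g}
\DeclareMathOperator{\avg}{avg}

\title{\bfseries A Short Proof of the Error Bounds\\ for Conditional Distribution Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional generative model can be steered toward a target distribution by
differentiating a sample loss with respect to its input. For the squared maximum
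mean discrepancy, Meidler, Tolkowsky and Zuk showed that the accuracy of this loss
and of its gradient is controlled by the sample sizes and by the model's errors in
value and in Jacobian. We derive their result from one identity, the
\textbf{difference of two squares}, used twice. Changing the sampler while keeping
the noise gives (i) the bias of the loss and (ii) the bias of the gradient.
Redrawing one sample while keeping the sampler gives (iii) the concentration of
the loss and (iv) the variance of the gradient. The proof is self-contained and
works with finite averages. Its hypotheses are weaker than the original ones, and
its constants are no larger.
\end{abstract}

\section{Introduction}

A conditional generative model turns an input $x$, such as a sketch, into a random
output with law $\Pcond{x}$. \emph{Conditional Distribution Matching} (CDM),
introduced by \citet{mtz}, asks for an input that brings this law close to a given
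target $\target$. Their algorithm draws $n$ outputs from an approximate sampler,
compares them with $m$ draws from $\target$, and follows the gradient of the
resulting sample loss.

The main theoretical result of that paper, its Propositions~1 and~2, concerns the
squared maximum mean discrepancy (MMD). Let the sampler have output error $\epss$
and Jacobian error $\epsg$. Then the sample loss is within
$O(\epss+\sqrt{1/n+1/m})$ of the population loss with high probability, and its
gradient has bias $O(\epss+\epsg)$ and variance $O(1/n+1/m)$.

We give a simpler proof of this result. The observation is that sampler error and
sampling error pose the same deterministic question: how far do the sample loss
and its gradient move when the samples move? The sample loss is a quadratic form,
so two lines of algebra answer this (Lemma~\ref{lem:squares}). All four bounds
follow by substitution (Propositions~\ref{prop:loss} and~\ref{prop:grad}), and the
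comparison of a distilled student with its teacher needs no further argument
(Proposition~\ref{prop:memory}).

\subsection{Related work}

\paragraph{Conditional distribution matching.}
The only earlier proof we know is that of \citet{mtz}, which has a separate
argument for each bound. The loss bias goes through kernel mean embeddings and
Wasserstein distances. The gradient bias differentiates the embeddings, expands
the error into three pairings and estimates four norms. The concentration bound
counts the kernel terms that contain a given sample. The variance bound splits the
gradient into a one-sample and a two-sample $U$-statistic and invokes the variance
theory of each \citep{hoeffding48}. We keep two ingredients of their proof: the use
of McDiarmid's inequality, and the splitting of the chain rule in
Equation~\eqref{eq:chain}.

\paragraph{The MMD estimator.}
The unbiased estimator is due to \citet{gretton}. Its form as an average over four
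indices is known \citep{kim22,schrab}, as is the reading of each summand as an
inner product of feature differences; see \citet{wei}, who use both to compute
variances. \citet{kimschrab} bound the effect of replacing one sample, for use in
private testing. Passing from such bounds to tails and variances is classical
\citep{mcdiarmid,efronstein,steele}. What we add is to perturb the value and the
gradient together, for arbitrary changes of the samples, so that one estimate
serves all four bounds.

\paragraph{MMD gradients.}
\citet{binkowski} and \citet{briol} study unbiased gradients of the MMD through a
generator. \citet{mroueh} prove Lipschitz bounds in the generator's parameter for
the mean embedding and its derivative, which are population analogs of our bias
estimates. \citet{sani} prove concentration of the cross term of the gradient in
MMD-guided diffusion.

\section{Error Bounds by a Difference of Squares}

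\subsection{Problem formulation}

Let $k(y,y')=\langle\varphi(y),\varphi(y')\rangle$ be a kernel on
$\mathcal{Y}\subseteq\mathbb{R}^q$, where $\varphi$ maps into a real Hilbert space
$\mathcal{H}$, and suppose $0\le k\le K$. A \emph{sampler} is a measurable map
$f(x,\eta)\in\mathcal{Y}$ of an input $x\in\mathbb{R}^p$ and noise $\eta\sim\pi$.
It is \emph{exact} if $f(x,\eta)\sim\Pcond{x}$ for all $x$. We write $\partial$ and
$\nabla$ for the derivative and the gradient in $x$. Norms of linear maps are
operator norms.

\paragraph{Population and sample loss.}
For independent $Y,Y'\sim\Pcond{x}$ and $Z,Z'\sim\target$, the population loss is
\[
\loss(x)=\E\,k(Y,Y')-2\,\E\,k(Y,Z)+\E\,k(Z,Z').
\]
Let $n,m\ge2$. Take independent \emph{draws} $\eta_1,\dots,\eta_n\sim\pi$ and
$z_1,\dots,z_m\sim\target$, and put $f_i=f(x,\eta_i)$. The sample loss is
\begin{equation}
\lossHat_f(x)=\frac{1}{n(n-1)}\sum_{i\ne i'}k(f_i,f_{i'})
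-\frac{2}{nm}\sum_{i,j}k(f_i,z_j)
+\frac{1}{m(m-1)}\sum_{j\ne j'}k(z_j,z_{j'}).
\label{eq:sample}
\end{equation}
Taking expectations term by term gives $\E\lossHat_g=\loss$ for an exact sampler $g$.

\subsection{The sample loss as a quadratic form}
\label{sec:form}

Let $\avg$ denote the average over all $(i,j,i',j')$ with $i\ne i'$ and $j\ne j'$.
Under this average each of $(i,j)$ and $(i',j')$ is uniform over the $nm$ pairs.
For $n\times m$ arrays with entries in $\mathcal{H}$, define the symmetric bilinear
form
\[
B(a,b)=\avg\,\langle a_{ij},b_{i'j'}\rangle .
\]
A sampler and a list of draws determine the \emph{sample array}
$a_{ij}=\varphi(f_i)-\varphi(z_j)$. Expanding the inner product and comparing with
\eqref{eq:sample} shows that
\[
\lossHat_f=B(a,a).
\]
Put $R=\sqrt{2K}$. Any two feature vectors are within distance $R$, because
\begin{equation}
\|\varphi(y)-\varphi(y')\|^2=k(y,y)+k(y',y')-2k(y,y')\le R^2 .
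\label{eq:diam}
\end{equation}

\begin{lemma}[Difference of squares]\label{lem:squares}
Let $a$ and $b$ be any two sample arrays, and let $e=a-b$. Then
\begin{align}
|B(a,a)-B(b,b)|&\le 2R\,\avg\|e_{ij}\|,\label{eq:value}\\
\|\nabla B(a,a)-\nabla B(b,b)\|&\le
2\avg\bigl(R\,\|\partial e_{ij}\|+\|\partial b_{ij}\|\,\|e_{i'j'}\|\bigr),
\label{eq:gradient}
\end{align}
the second at every $x$ where $a$ and $b$ are differentiable.
\end{lemma}

\begin{proof}
Write $B(\partial a,b)=\avg\,(\partial a_{ij})^{*}b_{i'j'}\in\mathbb{R}^p$. Since
$B$ is symmetric and bilinear,
\begin{align*}
B(a,a)-B(b,b)&=B(e,a+b),\\
\nabla B(a,a)-\nabla B(b,b)&=2B(\partial a,a)-2B(\partial b,b)
=2B(\partial e,a)+2B(\partial b,e).
\end{align*}
Bound each summand by the product of the norms of its factors. The entries of $a$
and $b$ have norm at most $R$ by \eqref{eq:diam}.
\end{proof}

\subsection{Theoretical analysis}

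Appendix~\ref{app:analysis} applies Lemma~\ref{lem:squares} with two choices of
$b$. When $b$ comes from another sampler run on the same draws, every entry of $e$
is small, and we obtain the two bias bounds. When $b$ comes from the same sampler
with one draw replaced, $e$ vanishes outside one row or column, and we obtain the
tail and variance bounds. Table~\ref{tab:constants} lists the resulting constants.

\begin{table}[h]
\centering
\caption{The four bounds and where they come from. Here $\nu=1/n+1/m$; $L$ and $M$
are the Lipschitz constants of $\varphi$ and $d\varphi$; $C^2$ bounds the mean
square of the Jacobians; and $\delta$ is the failure probability.}
\label{tab:constants}
\smallskip
\small
\begin{tabular}{@{}llll@{}}
\toprule
Quantity & Use of Lemma~\ref{lem:squares} & \citet{mtz} & This paper\\
\midrule
Loss bias & \eqref{eq:value}, new sampler & $4\sqrt K L\epss$ & $2\sqrt{2K}L\epss$\\
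Loss deviation & \eqref{eq:value}, new draw & $K\sqrt{8\nu\log(2/\delta)}$ & the same\\
Gradient bias & \eqref{eq:gradient}, new sampler & $8\sqrt K(L\epsg+MC\epss)$ & $2\sqrt{2K}(L\epsg+MC\epss)$\\
 & & $\quad+\,2L^2C\epss$ & $\quad+\,2L^2C\epss$\\
Gradient variance & \eqref{eq:gradient}, new draw & $O(KL^2C^2)\,\nu$ & $36KL^2C^2\nu$\\
\bottomrule
\end{tabular}
\end{table}

Because the samplers are compared before any expectation is taken, the proof also
gives a little more than the original. Gradient and expectation need to commute
only for the exact sampler. The student--teacher bound needs no such interchange,
and it holds with the norm inside the expectation.

\section{Conclusion}

The loss and gradient guarantees for CDM are four instances of one perturbation
bound for a quadratic form. Their proof needs no mean embeddings, no transport
distances and no variance theory of $U$-statistics.

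\paragraph{Limitations and future work.}
Like the original bounds, ours hold at one input and for a fixed kernel. They do
not cover a bandwidth chosen from the data, or the law of a whole guided
trajectory. Lemma~\ref{lem:squares} can also compare the arrays at two different
inputs, which may be useful for bounds that are uniform in $x$.

\appendix

\section{Analysis of the Plug-in Estimator}
\label{app:analysis}

\subsection{Setup and notation}

Fix an input $x$, a sampler $f$ and a reference sampler $g$. In the notation of
\citet{mtz}, $f$ is $f_\phi$; $g$ is $f_{\mathrm{true}}$ or the teacher $f_\star$;
$(n,m)$ is $(n_{\mathrm{cond}},n_{\mathrm{target}})$; and $(K,L,M,C)$ is
$(K_{\max},L_k,M_k,C_f)$.

Throughout, $a$ is the sample array of $f$. Number the draws $r=1,\dots,n+m$. Draw
$r$ enters one row or one column of $a$, hence a fraction $w_r$ of the entries,
where $w_r=1/n$ for an $\eta_i$ and $w_r=1/m$ for a $z_j$. Thus
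\[
\sum_r w_r^2=\frac1n+\frac1m=:\nu .
\]

\subsection{Assumptions}

\begin{assumption}[Kernel]\label{ass:kernel}
We have $0\le k\le K$. The map $\varphi$ is $L$-Lipschitz and Fr\'echet
differentiable with $\|d\varphi\|\le L$, and $d\varphi$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}[Outputs]\label{ass:output}
$\E\|f(x,\eta)-g(x,\eta)\|^2\le\epss^2$.
\end{assumption}

\begin{assumption}[Jacobians]\label{ass:jac}
Both samplers are almost surely differentiable at $x$, with
$\E\|\partial g(x,\eta)\|^2\le C^2$ and
$\E\|\partial f(x,\eta)-\partial g(x,\eta)\|^2\le\epsg^2$.
\end{assumption}

Appendix~\ref{app:status} checks that the hypotheses of \citet{mtz} imply ours.

\subsection{Functions of independent draws}

We use the inequalities of McDiarmid and of Efron and Stein. For completeness we
include their standard joint proof \citep[see][]{blm}.

\begin{lemma}[Replacing one draw]\label{lem:draw}
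Let $U$ be a function of independent variables $\xi_1,\dots,\xi_N$, and let
$U^{(r)}$ be its value when $\xi_r$ is replaced by an independent copy.
\begin{enumerate}
\item[(a)] If $U$ is real and changing $\xi_r$ always changes it by at most $c_r$,
then for $t>0$,
$\;\mathbb{P}(|U-\E U|>t)\le2\exp\bigl(-2t^2/\sum_r c_r^2\bigr)$.
\item[(b)] If $U\in\mathbb{R}^p$ is square integrable, then
$\E\|U-\E U\|^2\le\frac12\sum_r\E\|U-U^{(r)}\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U-\E U=\sum_r\Delta_r$ with
$\Delta_r=\E[U\mid\xi_{\le r}]-\E[U\mid\xi_{<r}]$.

(a) Given $\xi_{<r}$, the variable $\Delta_r$ is centered and lies in an interval
of length $c_r$. The second derivative of
$\lambda\mapsto\log\E[e^{\lambda\Delta_r}\mid\xi_{<r}]$ is the variance of a law on
that interval, so it is at most $c_r^2/4$. Hence
$\E[e^{\lambda\Delta_r}\mid\xi_{<r}]\le e^{\lambda^2c_r^2/8}$. Iterate over $r$ and
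apply Markov's inequality with $\lambda=\pm4t/\sum_rc_r^2$.

(b) The $\Delta_r$ are orthogonal, and $\Delta_r=\E[V_r\mid\xi_{\le r}]$ for
$V_r=U-\E[U\mid\xi_{\ne r}]$. Given $\xi_{\ne r}$, the variables $U$ and $U^{(r)}$
are i.i.d., so
$\E\|\Delta_r\|^2\le\E\|V_r\|^2=\frac12\E\|U-U^{(r)}\|^2$.
\end{proof}

\subsection{Concentration of the loss}

\begin{proposition}[Loss error]\label{prop:loss}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:output} hold with $g$ exact, and let
$0<\delta<1$. With probability at least $1-\delta$,
\[
|\lossHat_f(x)-\loss(x)|\le K\sqrt{8\nu\log(2/\delta)}+2\sqrt{2K}\,L\,\epss .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Change the sampler.}
Let $b$ be the sample array of $g$ on the same draws. Then
\begin{equation}
e_{ij}=\varphi(f_i)-\varphi(g_i),\qquad\text{so}\qquad
\E\|e_{ij}\|^2\le L^2\epss^2 .
\label{eq:e}
\end{equation}
Since $\E\lossHat_g=\loss$, inequality~\eqref{eq:value} gives
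$|\E\lossHat_f-\loss|\le2RL\epss$.

\emph{Step 2: Change one draw.}
Let $b$ be $a$ with draw $r$ replaced. Then $e$ vanishes outside a fraction $w_r$
of the entries. Each remaining entry is a difference of two feature vectors, so
its norm is at most $R$. By \eqref{eq:value}, $\lossHat_f$ changes by at most
$c_r=2R^2w_r=4Kw_r$. As $\sum_rc_r^2=16K^2\nu$, Lemma~\ref{lem:draw}(a) gives
$|\lossHat_f-\E\lossHat_f|\le K\sqrt{8\nu\log(2/\delta)}$ with probability at least
$1-\delta$. Add the two bounds.
\end{proof}

\subsection{Bias and variance of the gradient}

\begin{proposition}[Gradient error]\label{prop:grad}
Let Assumptions~\ref{ass:kernel}--\ref{ass:jac} hold, and put $C_g=2\sqrt{2K}\,L$
and $C_s=2\sqrt{2K}\,MC+2L^2C$. Then
\begin{equation}
\E\|\nabla\lossHat_f(x)-\nabla\lossHat_g(x)\|\le C_g\epsg+C_s\epss .
\label{eq:coupled}
\end{equation}
In particular, if $g$ is exact and $\E\nabla\lossHat_g=\nabla\E\lossHat_g$ at $x$,
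then
\begin{equation}
\|\E\nabla\lossHat_f(x)-\nabla\loss(x)\|\le C_g\epsg+C_s\epss .
\label{eq:bias}
\end{equation}
If $\E\|\partial f(x,\eta)\|^2\le C^2$, then
\begin{equation}
\E\|\nabla\lossHat_f(x)-\E\nabla\lossHat_f(x)\|^2\le36KL^2C^2\nu .
\label{eq:variance}
\end{equation}
\end{proposition}

\begin{proof}
We make the same two choices of $b$, now in \eqref{eq:gradient}.

\emph{Step 1: Change the sampler.}
By the chain rule, $\E\|\partial b_{ij}\|^2\le L^2C^2$ and
\begin{equation}
\partial e_{ij}=d\varphi(f_i)\,(\partial f_i-\partial g_i)
+\bigl(d\varphi(f_i)-d\varphi(g_i)\bigr)\,\partial g_i .
\label{eq:chain}
\end{equation}
Cauchy--Schwarz gives $\E\|\partial e_{ij}\|\le L\epsg+MC\epss$ and, with
\eqref{eq:e}, $\E\bigl[\|\partial b_{ij}\|\,\|e_{i'j'}\|\bigr]\le L^2C\epss$.
Taking expectations in \eqref{eq:gradient} proves \eqref{eq:coupled}. Under the
hypotheses of \eqref{eq:bias} we have $\E\nabla\lossHat_g=\nabla\loss$, so
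\eqref{eq:bias} follows.

\emph{Step 2: Change one draw.}
Replace draw $r$ by an independent copy. Now $\partial a_{ij}$ and
$\partial b_{ij}$ have root-mean-square norm at most $LC$, and $\partial e_{ij}$ at
most $2LC$. In particular $U=\nabla\lossHat_f=2B(\partial a,a)$ is square
integrable. As before $\|e_{ij}\|\le R$, and each of the two terms in
\eqref{eq:gradient} vanishes outside a fixed fraction $w_r$ of the indices.
Minkowski's inequality therefore gives
\[
\bigl(\E\|U-U^{(r)}\|^2\bigr)^{1/2}\le2w_r\,(R\cdot2LC+LC\cdot R)=6RLC\,w_r .
\]
By Lemma~\ref{lem:draw}(b), the variance is at most
$18R^2L^2C^2\nu=36KL^2C^2\nu$.
\end{proof}

\subsection{Memory and accuracy of a distilled sampler}

\begin{proposition}[Student and teacher]\label{prop:memory}
Let a student $f$ and a teacher $g$ satisfy
Assumptions~\ref{ass:kernel}--\ref{ass:jac}, so that $\epss$ and $\epsg$ are the
distillation errors. Then
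\[
\|\E\nabla\lossHat_f(x)-\E\nabla\lossHat_g(x)\|\le C_g\epsg+C_s\epss .
\]
Suppose also that $f$ and $g$ are chains of $N_s$ and $N_\star$ network calls, each
call storing $\Theta(1)$ activations. Without checkpointing, backpropagation
through them has depths $\Theta(N_s)$ and $\Theta(N_\star)$ and stores
$\Theta(nN_s)$ and $\Theta(nN_\star)$ activations, a ratio of $\Theta(N_\star/N_s)$.
\end{proposition}

\begin{proof}
The inequality follows from \eqref{eq:coupled}, in which $g$ need not be exact. The
memory statement is the count made by \citet{mtz}: each of the $n$ outputs keeps
one chain of calls.
\end{proof}

\subsection{Status of the assumptions}
\label{app:status}

\paragraph{Kernel and moments.}
Assumption~\ref{ass:kernel} is the kernel condition of \citet{mtz} without the
requirement that $k$ be characteristic. The proof of Proposition~\ref{prop:loss}
uses only that $0\le k\le K$ and that $\varphi$ is Lipschitz. Our moment conditions
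are theirs, with the Frobenius norm replaced by the operator norm, which is no
larger.

\paragraph{Interchange of gradient and expectation.}
\citet{mtz} assume the interchange for both $f_\phi$ and $f_{\mathrm{true}}$. We
use it only for $g=f_{\mathrm{true}}$, and only in \eqref{eq:bias}. They also state
it for the embedding $\mu(x)=\E\varphi(g_1)$, as
$\partial\mu=\E\,\partial[\varphi(g_1)]$. That form implies ours. Indeed, let $b$ be
the sample array of $g$. Since $\loss=\|\mu-\E\varphi(z_1)\|^2$, independence gives
\[
\nabla\loss=2(\partial\mu)^*\bigl(\mu-\E\varphi(z_1)\bigr)
=2\,\E\bigl[(\partial b_{11})^*b_{22}\bigr]=\E\nabla\lossHat_g .
\]
So Propositions~\ref{prop:loss}--\ref{prop:memory} contain their Propositions~1--3.

The remaining interchange cannot be dropped. Take a Gaussian kernel on
$\mathbb{R}$, the target $\delta_0$, noise $\eta$ uniform on $(0,1)$, and
$f=g=\mathbf{1}\{\eta<x\}$ for $0<x<1$, with $\Pcond{x}$ the law of $g$.
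Assumptions~\ref{ass:kernel}--\ref{ass:jac} hold with $\epss=\epsg=0$, and the
sample gradient vanishes almost surely. Yet
$\loss(x)=x^2\|\varphi(1)-\varphi(0)\|^2$ has nonzero derivative.

\end{document}
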